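# A Short Convergence Proof for Networked Multi-Agent Actor-Critic in Continuous Spaces

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Zhang, Yang, and Başar proposed a decentralized actor-critic algorithm for continuous state and action spaces, with one convergence theorem for the critic and one for the actor. We give a short, direct proof of the critic theorem at full strength. It uses no ODE, no Poisson equation, no separate stability theorem, and no cited result on stochastic approximation. The actor theorem is false as printed. We give a counterexample, and prove a corrected version under explicit regularity conditions on the policy class. In particular, we show that the unprojected critic stays bounded and tracks its target while the policy moves.**

## I. Introduction

In networked multi-agent reinforcement learning (MARL), agents with private rewards act in a shared environment and communicate only with their neighbors. Actor-critic methods suit this setting, since each agent can improve its own policy once the network agrees on a value function. Zhang, Yang, and Başar [1] designed such a method for continuous spaces, building on the finite case [2]. Their central guarantee [1, Theorem 2] is that all local critics converge almost surely (a.s.) to the temporal-difference (TD) solution for the network-averaged reward. From it they derive a statement about the actor [1, Theorem 3].

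The proofs of [1] are in a technical report that we have not seen, so we compare with [2]. There, boundedness of the critic is first established through a rescaled ODE, in the manner of [3]. Consensus is then proved on events where the iterates are bounded, and an ODE theorem for Markov noise [4] identifies the limit. Finally, the Kushner–Clark lemma [5] is applied to the actor, with the critic treated as having converged. The presentation in [6] is shorter because it refers boundedness to theorems in [4]. Recent stability theorems for Markov noise [7], [8] also rest on rescaled ODEs.

We make three contributions. First, we prove the critic theorem from three elementary lemmas (Sections V-A to V-D). The disagreement between agents obeys a recursion that does not involve their average, so consensus needs no prior bound on the iterates. For the average, a single inequality over short blocks of time gives both boundedness and convergence. The only imported results are $L^2$ martingale convergence and the drift form of geometric ergodicity. Second, we disprove the printed actor theorem. Third, we prove a corrected one by reusing the same lemmas, together with a bound on the critic that holds however fast the policy changes.

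The closest work in method is that of Sun et al. [9]. They use the same disagreement recursion, followed by a multistep analysis, to obtain finite-sample bounds for discounted TD learning with finitely many states, a constant stepsize, and a fixed doubly stochastic matrix. The treatment of random weights as martingale noise follows [10]. Blocking is classical for linear recursions [11], [12]. Our averaging lemma uses the finite-lag idea of adaptive Monte Carlo [13], and our noise condition and final ODE argument are those of Kushner and Clark [5]. Positivity of the mean TD matrix goes back to [14]; see [15] for its expression as a Dirichlet form, and [16] for a related pathwise positivity in the discounted case.

## II. Preliminaries

This section fixes the model and recalls one fact about Markov chains.

### A. Networked MARL

There are $N$ agents, a state space $\mathcal S$, and a joint action space $\mathcal A=\prod_i\mathcal A^i$, all spaces being Borel subsets of Euclidean spaces. Agent $i$ has a policy density $\pi_{\theta^i}(a^i\,|\,s)$ with respect to a measure $\nu^i$, where $\theta^i\in\Theta^i$. Let $\pi_\theta$, $\nu$, and $\Theta$ be the corresponding products. With state transition kernel $p$, the pair $z=(s,a)$ has kernel
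$$P_\theta(z,dz')=p(ds'\,|\,z)\,\pi_\theta(a'\,|\,s')\,\nu(da').$$

At time $t$ the agents communicate through a random weight matrix $C_t=[c_t(i,j)]$. Let $\mathcal F_t$ be the history up to and including $z_t$, the rewards $r_t^i$, the matrix $C_{t-1}$, and the iterates of index $t$. Write $\mathbb E_t=\mathbb E(\cdot\,|\,\mathcal F_t)$. Given $\mathcal F_t$, the pair $z_{t+1}$ has law $P_{\theta_t}(z_t,\cdot)$, and $\mathbb E_t r^i_{t+1}=R^i(z_t)$.

A bar denotes the average over agents, and $\Pi=\mathrm I-\mathbf 1\mathbf 1^\top/N$. We use $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|$ for the spectral norm.

**Assumption 1.** *The policy densities are positive and continuously differentiable in $\theta^i$. Each $P_\theta$ is geometrically ergodic, with invariant law $\widetilde\rho_\theta$.*

The network-averaged return is $J(\theta)=\widetilde\rho_\theta(\bar R)$, where $\widetilde\rho_\theta(f)=\int f\,d\widetilde\rho_\theta$.

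### B. Geometric Ergodicity

For each $\theta$, there are constants $\lambda\in(0,1)$ and $c$, and a $\widetilde\rho_\theta$-a.e. finite function $V\ge1$, such that for all $z$ and $k$,
$$P_\theta V^2\le\lambda^2V^2+c,\qquad \|P_\theta^k(z,\cdot)-\widetilde\rho_\theta\|_{\rm TV}\le c\lambda^kV(z).\tag{1}$$
This is the standard characterization of geometric ergodicity [17, Theorem 15.0.1], [18, Theorem 1], with $V^2$ as the drift function. The usual bound $c\lambda^{2k}V^2$ may be replaced by its square root because total variation distance is at most one.

## III. The Networked Actor-Critic Algorithm

We now recall the algorithm of [1]. Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^K$ be the feature map and $\phi_t=\phi(z_t)$. We write $\beta_t$ and $\alpha_t$ for the deterministic positive stepsizes called $\beta_{\omega,t}$ and $\beta_{\theta,t}$ there. The critic step is
$$\mu^i_{t+1}=\mu^i_t+\beta_t(r^i_{t+1}-\mu^i_t),\tag{2}$$
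$$\omega^i_{t+1}=\sum_jc_t(i,j)\Big[\omega^j_t+\beta_t\big(r^j_{t+1}-\mu^j_t+(\phi_{t+1}-\phi_t)^\top\omega^j_t\big)\phi_t\Big].\tag{3}$$
The actor starts in $\Theta$ and follows the expected policy gradient:
$$\theta^i_{t+1}=\Gamma^i\big[\theta^i_t+\alpha_t\widehat I^i(\theta_t,z_t,\omega^i_t)\big],\tag{4}$$
$$\widehat I^i(\theta,z,\omega)=\int_{\mathcal A^i}\nabla_{\theta^i}\pi_{\theta^i}(b\,|\,s)\;\omega^\top\phi(s,b,a^{-i})\,\nu^i(db).\tag{5}$$
Here $a^{-i}$ collects the actions of the other agents.

## IV. Convergence Results

We keep the numbering of the assumptions in [1].

**Assumption 2.** *Each $\Gamma^i$ is a projection onto the compact set $\Theta^i$.*

**Assumption 3.** *The rewards are uniformly bounded.*

**Assumption 4.** *The matrices $C_t$ are nonnegative, and for some $\sigma\in[0,1)$,*
$$C_t\mathbf 1=\mathbf 1,\qquad \mathbf 1^\top\mathbb E_tC_t=\mathbf 1^\top,\qquad \|\mathbb E_t(C_t^\top\Pi C_t)\|\le\sigma^2.$$
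*For each $i$, $C_t$ and $r^i_{t+1}$ are conditionally independent given $\mathcal F_t$.*

**Assumption 5.** *The map $\phi$ is bounded, and for $u\ne0$ the function $u^\top\phi$ is not $\widetilde\rho_\theta$-a.e. constant.*

**Assumption 6.** *We have $\sum_t\alpha_t=\sum_t\beta_t=\infty$, $\sum_t(\alpha_t^2+\beta_t^2)<\infty$, $\alpha_t=o(\beta_t)$, and $\beta_{t+1}/\beta_t\to1$.*

We have omitted three requirements of [1] that we never use: that $\Theta$ contain a local minimum of $J$, that $C_t$ respect a given graph, and that its positive entries be bounded below.

We have also made explicit two conventions without which the critic theorem fails. First, the expectations in Assumption 4 are conditional and $\sigma$ is uniform in $t$. This changes nothing for i.i.d. matrices independent of the environment. Without it, one could choose between $\mathrm I$ and $\mathbf 1\mathbf 1^\top/N$ by a single coin toss for all time, or choose the latter with summable probabilities, and communication could cease. Second, Assumption 5 is understood modulo null sets. If $u^\top\phi$ were a.e. constant, $u$ could be added to any solution of (6) below.

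**Theorem 1** ([1, Theorem 2])**.** *Fix a policy $\pi_\theta$, and let Assumptions 1 and 3–6 hold. Then*
$$\widetilde\rho_\theta\Big(\phi\cdot\big[\bar R-J(\theta)+(P_\theta\phi-\phi)^\top\omega\big]\Big)=0\tag{6}$$
*has a unique solution $\omega_\theta$. The iterates (2)–(3) satisfy $\bar\mu_t\to J(\theta)$ and $\omega^i_t\to\omega_\theta$ a.s., for every $i$.*

Equation (6) is equation (14) of [1]. From Assumption 6, our proof needs only $\sum_t\beta_t=\infty$ and $\sum_t\beta_t^2<\infty$.

To discuss the actor, let $g^i(\theta)=\widetilde\rho_\theta\big(\widehat I^i(\theta,\cdot,\omega_\theta)\big)$, and stack the $g^i$ and $\Gamma^i$ into $g$ and $\Gamma$. Equation (20) of [1] is
$$\dot\theta=\hat\Gamma[g(\theta)]:=\lim_{\eta\downarrow0}\frac{\Gamma[\theta+\eta g(\theta)]-\theta}{\eta}.\tag{7}$$
Theorem 3 of [1] asserts that, under Assumptions 1–6, $\theta_t$ converges a.s. to an asymptotically stable equilibrium of (7). This can fail on an open set of initial conditions.

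**Example 1.** Let the states be i.i.d. uniform on $[0,1]$, and let $C_t=\mathbf 1\mathbf 1^\top/N$ and $\Theta^i=[-1,1]$. Let $\pi_{\theta^i}$ be Gaussian with mean $\max(\theta^i,0)^2$ and variance one. Take $\phi(z)=\sum_j\tanh a^j$ and $r^i_{t+1}=\phi_t$. Assumptions 1–5 hold, as do the three omitted requirements. We have $\omega_\theta=1$ and
$$g^i(\theta)=2\max(\theta^i,0)\,\widetilde\rho_\theta(\operatorname{sech}^2a^i).$$
Hence $(1,\dots,1)$ is the only asymptotically stable equilibrium. However, if $\theta^i_0\le0$, then (5) vanishes and $\theta^i_t$ never moves.

Assumptions 1–6 do not even ensure that (7) is defined. If the example is changed to have Cauchy states and means $\sin(\theta^is)$, the integrand defining $g$ is not integrable. We therefore add a regularity condition, for the actor only.

**Assumption 7.**

*(b.1) Each $\Theta^i$ is convex, and $\Gamma^i$ is the Euclidean projection.*

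*(b.2) The bounds (1) hold with the same $\lambda$, $c$, and finite $V$ for all $\theta\in\Theta$.*

*(b.3) The map $\theta^i\mapsto\nabla_{\theta^i}\pi_{\theta^i}$ is bounded and continuous for the norm $\sup_s\int|\cdot|\,d\nu^i$. Moreover, there is $L<\infty$ such that $\int\pi_{\theta}(a\,|\,s)^2/\pi_{\theta'}(a\,|\,s)\,\nu(da)\le L$ for all $s,\theta,\theta'$.*

Uniformity of the kind in (b.2) is also assumed in [12]. Condition (b.3) holds for the Gaussian policies simulated in [1], and Example 1 satisfies all three conditions.

A solution of (7) is a locally absolutely continuous curve in $\Theta$ that satisfies it at almost every time. The *basin* of a compact set $\mathcal K$ consists of the points from which all solutions tend to $\mathcal K$. The set is *asymptotically stable* if it is Lyapunov stable and its basin is a neighborhood of it in $\Theta$.

**Theorem 2.** *Under Assumptions 1–7, the coupled iterates (2)–(4) a.s. have the following properties.*

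*(i) $\bar\mu_t-J(\theta_t)\to0$, and $\omega^i_t-\omega_{\theta_t}\to0$ for every $i$.*

*(ii) Every limit point of $\{\theta_t\}$ lies on a solution of (7), defined for all real times, that consists of limit points.*

*(iii) If some limit point lies in the basin of a compact asymptotically stable set $\mathcal K$, then $\operatorname{dist}(\theta_t,\mathcal K)\to0$.*

Taking $\mathcal K$ to be a point shows when the conclusion of [1, Theorem 3] is valid. Up to a null set, it holds exactly on those sample paths that have a limit point in the basin of an asymptotically stable equilibrium.

## V. Proofs

Sections V-A to V-D prove Theorem 1. We allow $\theta_t$ to vary in them so that they can be reused. For Theorem 1, take $\Theta=\{\theta\}$; every continuity claim is then trivial, and Assumption 7 is not needed. The letter $c$ denotes deterministic constants that may change between occurrences.

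We may assume that $V(z_0)$, $\mu^i_0$, and $\omega^i_0$ are bounded by a constant. Indeed, $\mathbb P(V(z_m)<\infty)\to1$ by ergodicity. So the events $\{V(z_m)+\sum_i(|\mu^i_m|+|\omega^i_m|)\le M\}\in\mathcal F_m$, for $m,M\in\mathbb N$, cover almost every sample path. We may condition on any one of them and restart at time $m$. Since (2) is eventually a convex combination, it follows that $|\mu^i_t|\le c$.

### A. Consensus

Put $A_t=\phi_t(\phi_t-\phi_{t+1})^\top$ and $b_t=(\bar r_{t+1}-\bar\mu_t)\phi_t$. Both are bounded.

**Lemma 1.** *Almost surely, $\omega^i_t-\bar\omega_t\to0$ for every $i$, and*
$$\bar\omega_{t+1}=\bar\omega_t+\beta_t(b_t-A_t\bar\omega_t)+\xi_t,\quad\text{where }\textstyle\sum_t\xi_t\text{ converges}.\tag{8}$$

*Proof.* Let $W_t$ have columns $\omega^i_t$, and let $y_t$ have entries $r^i_{t+1}-\mu^i_t$. Then (3) reads
$$W_{t+1}=\big[(\mathrm I-\beta_tA_t)W_t+\beta_t\phi_ty_t^\top\big]C_t^\top.\tag{9}$$
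Let $D_t=W_t\Pi$. Since $C_t\mathbf 1=\mathbf 1$, we have $W_tC_t^\top\Pi=D_tC_t^\top\Pi$. By Assumption 4, $\mathbb E_t|D_tC_t^\top\Pi|^2\le\sigma^2|D_t|^2$. Multiplying (9) by $\Pi$, we see that $d_t=(\mathbb E|D_t|^2)^{1/2}$ satisfies
$$d_{t+1}\le\sigma(1+c\beta_t)d_t+c\beta_t.$$
The coefficient of $d_t$ tends to $\sigma<1$ and the input is square-summable, so $\sum_td_t^2<\infty$. In particular, $D_t\to0$ a.s.

Now let $v_t=(C_t^\top\mathbf 1-\mathbf 1)/N$, which is bounded and orthogonal to $\mathbf 1$. Multiplying (9) by $\mathbf 1/N$ gives the recursion in (8), with
$$\xi_t=\big(D_tv_t+\beta_t\phi_ty_t^\top v_t\big)-\beta_tA_tD_tv_t.$$
Assumption 4 gives $\mathbb E_tv_t=0$ and $\mathbb E_t(y_t^\top v_t)=0$. So the terms in parentheses are martingale differences with summable variances, and their sum converges a.s. The last term is a.s. absolutely summable, because $\sum_t\beta_td_t<\infty$. ∎

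### B. Averaging

Let $\gamma_t\ge0$ be deterministic and square-summable. The *mass* of a finite interval $B$ of times is $\sum_{t\in B}\gamma_t$. Call a random sequence $e_t$ *$\gamma$-negligible* if $\sum_{t\in B}\gamma_te_t\to0$ a.s. along each deterministic sequence of disjoint intervals of mass at most one. Call it *negligible* if this holds for every such $\gamma$. We write $X_t\simeq Y_t$ if $X_t-Y_t$ is negligible, and $X_t\preceq Y_t$ if $X_t-Y_t$ is bounded above by a negligible sequence.

Negligible sequences form a vector space that is closed under time shifts and contains all sequences tending to zero a.s. It also contains every sequence for which
$$\mathbb E\Big|\sum_{t\in B}\gamma_te_t\Big|^2\le c\sum_{t\in B}\gamma_t^2\quad\text{for all }\gamma\text{ and }B,\tag{10}$$
since the right side is summable over disjoint intervals. Martingale differences bounded in $L^2$ satisfy (10). Hence, for fixed $k$,
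$$X_t\simeq\mathbb E_tX_t\quad\text{if }X_t\text{ is uniformly bounded and }\mathcal F_{t+k}\text{-measurable},\tag{11}$$
because $X_t-\mathbb E_tX_t=\sum_{j=0}^{k-1}(\mathbb E_{t+j+1}X_t-\mathbb E_{t+j}X_t)$.

Call a family $f_\theta$ of bounded measurable functions *regular* if $\theta\mapsto f_\theta$ is continuous in the supremum norm. By (b.1) and (b.3), $P_\theta(z,\cdot)$ is Lipschitz in $\theta$ for total variation, uniformly in $z$. So $P^k_\theta f_\theta$ is regular whenever $f_\theta$ is. The mean $\widetilde\rho_\theta(f_\theta)$ is then continuous, since by (1) it is the uniform limit in $\theta$ of $P_\theta^kf_\theta(z)$ at a fixed $z$.

**Lemma 2.** *(i) $V(z_t)\preceq c$.*

*(ii) If $\theta_{t+1}-\theta_t\to0$ a.s. and $f_\theta$ is regular, then $f_{\theta_t}(z_t)\simeq\widetilde\rho_{\theta_t}(f_{\theta_t})$.*

*Proof.* (i) By (1), $V(z_t)$ is bounded in $L^2$. Put $M_{t+1}=V(z_{t+1})-\mathbb E_tV(z_{t+1})$. Jensen's inequality gives $V(z_{t+1})\le\lambda V(z_t)+c+M_{t+1}$, so
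$$V(z_t)\le c+\sum_{j=0}^{t-1}\lambda^jM_{t-j}.$$
The sum satisfies (10), by orthogonality in $t$ and Minkowski's inequality in $j$.

(ii) Subtracting the mean, assume that $\widetilde\rho_\theta(f_\theta)=0$. Put $X^k_t=(P^k_{\theta_t}f_{\theta_t})(z_t)$. By regularity and (11),
$$X^k_{t+1}=(P^k_{\theta_t}f_{\theta_t})(z_{t+1})+o(1)\simeq X^{k+1}_t.$$
Therefore $X^0_t\simeq X^k_{t-k}$ for every $k$. By (1) and part (i), $|X^k_{t-k}|\preceq c\lambda^k$, with $c$ independent of $k$. So $\limsup|\sum_{t\in B}\gamma_tX^0_t|\le c\lambda^k$ a.s. along any sequence of intervals as above. Let $k\to\infty$. ∎

### C. A Linear Recursion

In the next lemma, $A_t$ and $b_t$ may be any uniformly bounded random matrices and vectors.

**Lemma 3.** *Let $x_{t+1}=x_t+\beta_t(b_t-A_tx_t)+\xi_t$, where $\sum_t\xi_t$ converges a.s. Suppose there is $\kappa>0$ such that, for each unit vector $u$, we have $u^\top A_tu\ge\kappa+e_t$ for some $\beta$-negligible $e_t$. Then:*

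*(i) $x_t$ is a.s. bounded.*

*(ii) If also $\theta_{t+1}-\theta_t=o(\beta_t)$ a.s. and $b_t\simeq A_tw(\theta_t)$ for a continuous map $w$, then $x_t-w(\theta_t)\to0$ a.s.*

*Proof.* Fix a small $h>0$; the constants below do not depend on it. From some time on, cut time into consecutive blocks $B=[m,n)$ with $\beta$-mass in $[h,2h]$. Put $A_B=\sum_{t\in B}\beta_tA_t$ and $b_B=\sum_{t\in B}\beta_tb_t$. Both have norm at most $ch$.

Apply the hypothesis to a fine finite net of the unit sphere. Almost surely, all late blocks then satisfy $u^\top A_Bu\ge\kappa h/2$ for every unit $u$, and hence
$$\|\mathrm I-A_B\|\le1-\kappa h/2+ch^2.$$

Within a late block, all partial sums of $\xi_t$ have norm at most $h^2$. So $\Delta=\max_{m\le t\le n}|x_t-x_m|$ is at most $ch(1+|x_m|+\Delta)$, which gives $\Delta\le ch(1+|x_m|)$. Summing the recursion over $B$ now yields
$$|x_n-(x_m+b_B-A_Bx_m)|\le ch^2(1+|x_m|).$$
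Consequently, for small $h$ and every vector $v$,
$$|x_n-v|\le(1-\kappa h/4)\,|x_m-v|+|b_B-A_Bv|+ch^2(1+|v|).\tag{12}$$

Taking $v=0$ and using the bound on $\Delta$ proves (i). For (ii), take $v=w(\theta_m)$. The oscillation of $w(\theta_t)$ over $[m,n]$ tends to zero, so $b_B-A_Bv\to0$. Then (12) gives $\limsup|x_m-w(\theta_m)|\le ch$ along the block endpoints. The bound on $\Delta$ extends this to all times. Let $h\to0$ along a sequence. ∎

### D. Proof of Theorem 1

Equation (6) is the linear system $A(\theta)\omega=\widetilde\rho_\theta\big((\bar R-J(\theta))\phi\big)$, where $A(\theta)=\widetilde\rho_\theta\big(\phi(\phi-P_\theta\phi)^\top\big)$. For a unit vector $u$, put $q_t=u^\top\phi_t$. Then
$$2u^\top A_tu=(q_t-q_{t+1})^2+q_t^2-q_{t+1}^2.\tag{13}$$
For the stationary chain, this gives $2u^\top A(\theta)u=\mathbb E(q_0-q_1)^2$. If this were zero, then $q_k=q_0$ a.s. for all $k$. We would get $u^\top\phi=P^k_\theta(u^\top\phi)\to\widetilde\rho_\theta(u^\top\phi)$ a.e., contrary to Assumption 5. By compactness, $u^\top A(\theta)u\ge\kappa>0$ for all unit $u$ and all $\theta\in\Theta$. Thus $\omega_\theta$ exists, is unique, and is continuous in $\theta$.

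Now suppose that
$$\theta_{t+1}-\theta_t=o(\beta_t)\quad\text{a.s.},\tag{14}$$
as is the case for a fixed policy. By (11) and Lemma 2, $\bar r_{t+1}\simeq\bar R(z_t)\simeq J(\theta_t)$. Lemma 3, applied to the average of (2), gives $\bar\mu_t-J(\theta_t)\to0$.

Let $f_\theta$ be the integrand of (6) at $\omega=\omega_\theta$. Using (11) and Lemma 2 again,
$$A_t\simeq A(\theta_t),\qquad b_t-A_t\omega_{\theta_t}\simeq f_{\theta_t}(z_t)\simeq0.$$
Lemma 3, applied to (8), gives $\bar\omega_t-\omega_{\theta_t}\to0$. By Lemma 1, the same holds for each $\omega^i_t$. ∎

### E. Proof of Theorem 2(i)

By the preceding argument, it suffices to prove (14). Since $|\theta_{t+1}-\theta_t|\le c\alpha_t\max_i|\omega^i_t|$, it suffices to bound the critic. We cannot use Lemma 2(ii) for this, because a large critic could move the policy quickly. In [12] the difficulty is avoided by damping the actor step, but (4) has no damping. We instead verify the hypothesis of Lemma 3 directly from (13).

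The term $q_t^2-q_{t+1}^2$ is $\beta$-negligible, by summation by parts and $\beta_{t+1}-\beta_t=o(\beta_t)$. It remains to show that $F_t=(q_t-q_{t+1})^2\succeq\kappa'$ for some $\kappa'>0$ independent of $u$. Fix $\theta\in\Theta$ and $k$, and set
$$\Lambda_t=\prod_{j=t}^{t+k}\frac{\pi_\theta(a_{j+1}\,|\,s_{j+1})}{\pi_{\theta_j}(a_{j+1}\,|\,s_{j+1})}.$$
By (b.3), $\mathbb E_t\Lambda_t^2\le L^{k+1}$. Weighting by $\Lambda_t$ gives the next $k+1$ transitions the fixed kernel $P_\theta$, under which $F_t$ has stationary mean at least $2\kappa$. Hence, by (1) and Lemma 2(i), we can fix $k$ so large that
$$\mathbb E_t(\Lambda_tF_{t+k})\ge2\kappa-c\lambda^kV(z_t)\succeq\kappa.$$
Since $0\le F_{t+k}\le c$, we have $\Lambda_tF_{t+k}\le\varepsilon\Lambda_t^2+cF_{t+k}/\varepsilon$ for every $\varepsilon>0$. With $\varepsilon=\kappa/(2L^{k+1})$, this and (11) give
$$F_{t+k}\simeq\mathbb E_tF_{t+k}\succeq\kappa\varepsilon/(2c)=:\kappa'.$$
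Lemmas 3(i) and 1 now show that every $\omega^i_t$ is a.s. bounded. ∎

### F. Proof of Theorem 2(ii) and (iii)

The family $\widehat I^i(\theta,\cdot,\omega_\theta)$ is regular by (b.3), so $g$ is continuous. By part (i) and Lemma 2,
$$\theta_{t+1}=\Gamma[\theta_t+\alpha_t(g(\theta_t)+e_t)],$$
where $e_t$ is a.s. bounded and negligible. For each $h=1/2,1/3,\dots$, cut time into blocks of $\alpha$-mass in $[h,2h]$ as before. Fix a sample path on which $e_t$ is bounded and the block sums of $\alpha_te_t$ tend to zero for each $h$.

Let $X$ interpolate the points $\theta_t$ linearly at the times $\tau_t=\sum_{j<t}\alpha_j$. This curve is Lipschitz. By Arzelà–Ascoli, whenever $T_n\to\infty$, a subsequence of $X(T_n+\cdot)$ converges locally uniformly to a Lipschitz curve $Y$ consisting of limit points. To prove (ii), we show that every such $Y$ solves (7).

For $y\in\Theta$, nonexpansiveness of $\Gamma$ gives
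$$|\theta_{t+1}-y|^2-|\theta_t-y|^2\le2\alpha_t(g(\theta_t)+e_t)^\top(\theta_t-y)+O(\alpha_t^2).$$
Fix $a<b$ and sum over $T_n+a\le\tau_t<T_n+b$. In the terms containing $e_t$, freeze $\theta_t$ on each block. The $O(1/h)$ full blocks contribute $O(h^2)+o(1)$ each, and the two partial blocks contribute $O(h)$. Letting $n\to\infty$ and then $h\to0$, we obtain
$$|Y(b)-y|^2-|Y(a)-y|^2\le2\int_a^bg(Y)^\top(Y-y)\,d\tau.$$
Wherever $Y$ is differentiable, it follows that $g(Y)-\dot Y$ lies in the normal cone of $\Theta$ at $Y$. Both $\dot Y$ and $-\dot Y$ lie in the tangent cone, so $g(Y)-\dot Y$ is orthogonal to $\dot Y$. Hence $\dot Y$ is the projection of $g(Y)$ onto the tangent cone. For a closed convex set, this projection equals the limit in (7) [19, Section III.5.3]. This proves (ii).

For (iii), the set of limit points is closed and, by (ii), contains a solution tending to $\mathcal K$. So it meets $\mathcal K$. Suppose that $\limsup_{\tau\to\infty}\operatorname{dist}(X(\tau),\mathcal K)>\varepsilon>0$. Choose $\delta\in(0,\varepsilon)$ such that solutions starting at distance at most $\delta$ from $\mathcal K$ stay at distance less than $\varepsilon$ and tend to $\mathcal K$.

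There are intervals $[T_n,T_n']$, with $T_n\to\infty$, on which $\operatorname{dist}(X,\mathcal K)$ goes from $\delta$ to $\varepsilon$ without falling below $\delta$. Pass to a subsequence along which $X(T_n+\cdot)\to Y$ and $T_n'-T_n\to T\in[0,\infty]$. The solution $Y$ starts at distance $\delta$. It reaches distance $\varepsilon$ if $T<\infty$, and stays at distance at least $\delta$ if $T=\infty$. Both cases contradict the choice of $\delta$. ∎

## VI. Conclusions

We have derived the critic theorem of [1], at full strength, from a contraction for the disagreement, a finite-lag averaging argument, and one block inequality. The actor theorem of [1] does not hold as printed. Under Assumption 7, the same lemmas show that the critic tracks the moving policy, and they identify the sample paths on which the printed conclusion is valid.

## References

[1] K. Zhang, Z. Yang, and T. Başar, "Networked multi-agent reinforcement learning in continuous spaces," in *IEEE Conference on Decision and Control*, 2018.

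[2] K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Başar, "Fully decentralized multi-agent reinforcement learning with networked agents," in *International Conference on Machine Learning*, 2018, pp. 5872–5881. Full version: arXiv:1802.08757.

[3] V. S. Borkar and S. P. Meyn, "The O.D.E. method for convergence of stochastic approximation and reinforcement learning," *SIAM Journal on Control and Optimization*, vol. 38, no. 2, 2000.

[4] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

[5] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[6] M. Figura, Y. Lin, J. Liu, and V. Gupta, "Resilient consensus-based multi-agent reinforcement learning with function approximation," *arXiv:2111.06776*, 2021.

[7] S. D. Liu, S. Chen, and S. Zhang, "The ODE method for stochastic approximation and reinforcement learning with Markovian noise," *Journal of Machine Learning Research*, vol. 26, 2025.

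[8] V. Mahadevan, C. Chen, S. D. Liu, and S. Zhang, "Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning," *arXiv:2605.31172*, 2026.

[9] J. Sun, G. Wang, G. B. Giannakis, Q. Yang, and Z. Yang, "Finite-sample analysis of decentralized temporal-difference learning with linear function approximation," *arXiv:1911.00934*, 2019.

[10] P. Bianchi, G. Fort, and W. Hachem, "Performance of a distributed stochastic approximation algorithm," *IEEE Transactions on Information Theory*, vol. 59, no. 11, 2013.

[11] M. A. Kouritzin, "On the convergence of linear stochastic approximation procedures," *IEEE Transactions on Information Theory*, vol. 42, no. 4, 1996.

[12] V. R. Konda and J. N. Tsitsiklis, "On actor-critic algorithms," *SIAM Journal on Control and Optimization*, vol. 42, no. 4, 2003.

[13] G. O. Roberts and J. S. Rosenthal, "Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms," *Journal of Applied Probability*, vol. 44, no. 2, 2007.

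[14] J. N. Tsitsiklis and B. Van Roy, "Average cost temporal-difference learning," *Automatica*, vol. 35, no. 11, 1999.

[15] Y. Ollivier, "Approximate temporal difference learning is a gradient descent for reversible policies," *arXiv:1805.00869*, 2018.

[16] Y. Dong, G. Wang, and S. Cui, "Finite-time analysis of importance-corrected momentum actor-critic over a Markovian trajectory," *arXiv:2610.33477*, 2026.

[17] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.

[18] M. A. Gallegos-Herrada, D. Ledvinka, and J. S. Rosenthal, "Equivalences of geometric ergodicity of Markov chains," *arXiv:2203.04395*, 2022.

[19] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms I*. Springer, 1993.
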